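# Wardrop Approximation of Atomic Congestion Games on Large Networks: A Recurrence Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known bounds on the distance between Nash and Wardrop loads in atomic congestion games grow with the total demand. They are therefore uninformative when a network has more links than a link has users. We determine the worst-case error on a single resource for games that are local on a graph of bounded degree: each site carries boundedly many resources and a bounded demand, and strategies have bounded range. Costs are nondecreasing and Lipschitz, with slope bounded below on the observed resource.

Suppose that weights are at most a small number $w$ and that the graph has at least $\log_2(1/w)$ sites. Up to constants, the worst-case error at a site is the inverse square root of the expected time spent there by a random walk of mean lifetime $1/w$. Hence, on an infinite graph, Wardrop's approximation holds at a site uniformly in the size of the game if and only if the graph is recurrent. The sharp rate is $w^{1/4}$ on $\mathbb Z$ and $(\log(1/w))^{-1/2}$ on $\mathbb Z^2$, and uniform convergence fails on $\mathbb Z^3$. Every transient graph carries games with affine costs and two arbitrarily small weights in which no Nash equilibrium is close to the Wardrop equilibrium. We prove the same results for the Poisson approximation of Bernoulli games with at most exponential costs.

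*MSC:* Primary 91A14; secondary 91A07, 91A43, 60J45.

## 1. Introduction

Wardrop's model [15] replaces the drivers on a road network by a continuum. Cominetti, Scarsini, Schröder, and Stier-Moses [4] justified this step for unsplittable congestion games on a fixed network. When the weights of the players vanish, the loads in all Nash equilibria approach Wardrop loads. When the participation probabilities vanish instead, the loads approach Poisson variables whose means form a Wardrop equilibrium.

They also estimated the error. For smooth costs with derivatives bounded away from zero, and weights at most $w$, the load of each link is within $\theta\sqrt w$ of its Wardrop value in $L^2$. The constant $\theta$ grows at least like the square root of the *total* demand. Consider a network with $m$ links and short trips, in which each link carries a load of order one, made up of about $n=1/w$ vehicles. The estimate is then informative only if $n$ is much larger than $m$. In a large road network the opposite may well be true. The question is whether players who are small relative to the links they use are enough to justify Wardrop's prediction for a given link.

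An example shows that the matter is delicate. Take a square grid of one-way streets pointing north and east, each with cost $c(x)=x$. On every block but one, $n$ drivers of weight $1/n$ travel from the southwest corner to the northeast corner. Add fixed traffic around the exceptional block and along the border, so that the Wardrop load is $1$ on every link. We show that a grid of this kind with $O(n)$ links has a pure Nash equilibrium in which some load is off by at least a constant times $1/\log n$. In a similar game on the cubic lattice, the error does not tend to zero.

The explanation is electrical. An atomic player tolerates a cost difference of order $w$ between two routes. This tolerance acts like a current of order $w$ injected at each site. The shifts in route flows act like voltages, and they are bounded because demands are bounded. How much current can be funneled to one place under a bounded voltage is measured by a capacity.

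### 1.1. Our Contribution

We study games that are local on a graph $G$ of bounded degree, with nondecreasing Lipschitz costs. Let $\operatorname{cap}_w(v)$ be the reciprocal of the expected time spent at $v$ by a random walk that starts at $v$ and is killed at rate $w$. The main results are the following.

(a) In every mixed Nash equilibrium, the cost of a resource at $v$ is within $O(\sqrt{\operatorname{cap}_w(v)})$ of its Wardrop value. The same holds for its load if the slope of that one resource is bounded below. The constant does not depend on the number of resources or on the total demand (Theorem 1).

(b) For small $w$, this bound is attained up to a constant at every site of every graph with at least $\log_2(1/w)$ sites. Identical players, the cost $c(x)=x$, and a strict pure equilibrium suffice (Theorem 2).

(c) On an infinite graph, the error at a site vanishes uniformly if and only if the graph is recurrent. On a transient graph, with two different weights, all Nash equilibria can be far from the Wardrop equilibrium (Theorem 3 and Corollary 1).

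(d) The same statements hold in total variation for Bernoulli games with at most exponential costs (Theorem 4).

(e) Logarithmically slow convergence in two dimensions, and failure of convergence in three, already occur in lattice routing games with identical links (Theorem 5).

### 1.2. Related Literature

Convergence to Wardrop equilibria on a fixed structure was studied by Haurie and Marcotte [8] for splittable flows and by Milchtaich [12] for crowding games. The closest work is [4, Section 6]. Our starting inequality is the comparison of equilibrium conditions used there, kept separate for each type. Paccagnan and Gairing [13] remarked that the available estimates depend heavily on the structure of the game. Harks [7] bounded the distance between packet and continuous equilibria in splittable polymatroid games.

The social cost of large atomic games was studied by Feldman et al. [6] and Wu et al. [16]. Cheng and Jiang [2] gave tight, size-independent bounds on how much approximate equilibria can change it. Such aggregate results do not control individual links. Christodoulou and Koutsoupias [3] showed that the price of anarchy for the *largest* individual cost grows with the number of players, in games whose players are not small.

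Englert, Franke, and Olbrich [5] showed that multicommodity networks can amplify small perturbations of a Wardrop equilibrium without bound. The lever of Section 4.1 is an amplifier in the same spirit. Rebeschini and Tatikonda [14] used killed random walks to study the locality of single-commodity convex flow problems.

Our upper bound adapts the cutoff argument behind Caccioppoli's inequality. Combining such an argument with recurrence is classical for Liouville theorems, and the role of dimension two recalls the Mermin–Wagner theorem [11]. We know of no earlier link between recurrence and the validity of Wardrop's approximation.

### 1.3. Organization of the Paper

Section 2 defines local games and capacities. Sections 3 and 4 prove the upper and lower bounds for weighted games. Section 5 treats Bernoulli games, and Section 6 treats routing on lattices. Section 7 discusses limitations and open questions. The appendices collect facts on capacities and a Poisson estimate.

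## 2. Local Congestion Games: Definitions and Notations

### 2.1. Weighted, Bernoulli, and Nonatomic Games

A congestion game has finitely many resources $e$, with nondecreasing costs $c_e$, and finitely many types $t$. Each type has a set $\mathcal S_t$ of strategies, which are sets of resources. The cost of a strategy is the sum of the costs of its resources.

In a *weighted game*, each of finitely many players $i$ has a type $t_i$ and a weight $w_i>0$. The demand of type $t$ is $d_t=\sum_{i:t_i=t}w_i$. Under a mixed profile, $X_{t,e}$ denotes the random total weight of the players of type $t$ who use $e$. The load of $e$ is $X_e=\sum_tX_{t,e}$, and each of its users pays $c_e(X_e)$.

In the associated *nonatomic game*, $d_t$ is split into flows $y_{t,s}\ge0$, $s\in\mathcal S_t$. These induce loads $x_{t,e}=\sum_{s\ni e}y_{t,s}$ and $x_e=\sum_tx_{t,e}$. A *Wardrop equilibrium* $(\hat y,\hat x)$ is a flow that uses only cheapest strategies. Its loads are unique when all costs are strictly increasing [1].

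In a *Bernoulli game*, every player has unit weight and is active independently with probability $u_i$. She minimizes her expected cost conditional on being active. As in [4], the associated nonatomic game has demands $d_t=\sum_{i:t_i=t}u_i$ and costs
$$\breve c_e(x)=\mathsf E\,c_e(1+N),\qquad N\sim\operatorname{Poisson}(x).$$

### 2.2. Locality

Throughout, $G$ is a connected graph, finite or infinite, with degrees at most $\Delta$. Its vertices are called *sites*.

**Definition 1.** A game is *$K$-local on $G$* if every resource and every type is assigned to a site so that:

1. each site has at most $K$ resources and total demand at most $K$;
2. the strategies of a type contain only resources within distance $K$ of its site.

The game is finite even when $G$ is infinite, but its size is unrestricted. The types that can use a given resource have total demand at most a constant $D=D(K,\Delta)$. For weighted games we assume:

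**(A)** Every $c_e$ is nondecreasing and $L$-Lipschitz on $[0,D]$.

**Remark 1.** When a Nash and a Wardrop equilibrium are compared, strategies used by neither can be deleted before locality is checked. Consider a routing game in which link costs lie between two positive constants and every trip has a route with boundedly many links. All used paths then have bounded length, even if every path is allowed.

### 2.3. Capacities

For a function $\varphi$ on the sites, define the energy and the Laplacian by
$$\mathcal D(\varphi)=\sum_{\text{edges }yz}(\varphi(y)-\varphi(z))^2,\qquad \mathcal L\varphi(y)=\sum_{z\sim y}(\varphi(y)-\varphi(z)).$$
For $0<w\le1$, let
$$\operatorname{cap}_w(v)=\inf\Big\{\mathcal D(\varphi)+w\sum_y\varphi(y)^2:\ \varphi(v)=1,\ \varphi\text{ finitely supported}\Big\}.\tag{1}$$
Clearly $w\le\operatorname{cap}_w(v)\le\Delta+1$. For infinite $G$, let $\operatorname{cap}(v,R)$ be the minimum of $\mathcal D(\varphi)$ over functions that equal $1$ at $v$ and vanish at distance $R$ or more from $v$.

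An infinite graph is *recurrent* if simple random walk on it returns to its starting point almost surely, and *transient* otherwise. Recurrence is equivalent to $\operatorname{cap}_w(v)\to0$ as $w\to0$. This and the other facts we need are recalled in Appendix A. We write $\asymp$ for equality up to positive constant factors.

## 3. Approximation Bounds for Weighted Congestion Games

**Theorem 1.** *There is a constant $C=C(K,\Delta)$ with the following property. Consider a $K$-local weighted game on $G$ that satisfies (A) and has weights at most $w\le1$. Let $X$ be the loads of a mixed Nash equilibrium and $\hat x$ those of a Wardrop equilibrium. For every resource $e$ at a site $v$,*
$$\mathsf E\big[(c_e(X_e)-c_e(\hat x_e))(X_e-\hat x_e)\big]\le CL\operatorname{cap}_w(v).\tag{2}$$
*Consequently $\|c_e(X_e)-c_e(\hat x_e)\|_{L^2}\le L\sqrt{C\operatorname{cap}_w(v)}$. If $c_e$ has slope at least $\gamma>0$ on $[0,D]$, then also*
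$$\|X_e-\hat x_e\|_{L^2}\le\sqrt{CL\operatorname{cap}_w(v)/\gamma}.$$

The proof adds the equilibrium conditions of the types with multipliers that decay away from $v$. The following deterministic lemma controls the error caused by using different multipliers for different types.

**Lemma 1.** *Let $x_e=\sum_tx_{t,e}$ and $\hat x_e=\sum_t\hat x_{t,e}$ lie in an interval on which $c_e$ is nondecreasing and $L$-Lipschitz. Put*
$$\delta_e=c_e(x_e)-c_e(\hat x_e),\qquad k_{t,e}=|x_{t,e}-\hat x_{t,e}|,\qquad k_e=\sum_tk_{t,e}.$$
*For all real numbers $(\varphi_t)$ and $(\varphi_e)$,*
$$\sum_e\varphi_e^2\,\delta_e(x_e-\hat x_e)\le2\sum_t\varphi_t^2\sum_e\delta_e(x_{t,e}-\hat x_{t,e})+6L\sum_{t,e}k_ek_{t,e}(\varphi_t-\varphi_e)^2.\tag{3}$$

*Proof.* Let $S$ be the left side of (3), and let $M=\sum_t\varphi_t^2\sum_e\delta_e(x_{t,e}-\hat x_{t,e})$. Then
$$S-M=\sum_e\delta_e\sum_t(\varphi_e^2-\varphi_t^2)(x_{t,e}-\hat x_{t,e}).$$
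We have $|\varphi_e^2-\varphi_t^2|\le2|\varphi_e||\varphi_t-\varphi_e|+(\varphi_t-\varphi_e)^2$. With $Q_e=\sum_tk_{t,e}(\varphi_t-\varphi_e)^2$, the Cauchy–Schwarz inequality gives
$$S-M\le\sum_e\Big(2|\varphi_e\delta_e|\sqrt{k_eQ_e}+|\delta_e|Q_e\Big)\le\sum_e\Big(\frac{\varphi_e^2\delta_e^2}{2L}+2Lk_eQ_e+|\delta_e|Q_e\Big).$$
The assumptions on $c_e$ imply $|\delta_e|\le Lk_e$ and $\delta_e^2\le L\delta_e(x_e-\hat x_e)$. Hence $S-M\le S/2+3L\sum_ek_eQ_e$, which is (3). ∎

*Proof of Theorem 1.* A player of type $t$ who deviates to $s$ pays at most $\sum_{e\in s}(c_e(X_e)+Lw)$. Her expected equilibrium cost is at most the expectation of this quantity. Average over $s$ with probabilities $\hat y_{t,s}/d_t$, multiply by her weight, and sum over the players of type $t$. This gives
$$\mathsf E\sum_ec_e(X_e)(X_{t,e}-\hat x_{t,e})\le Lw\sum_e\hat x_{t,e}.$$
Because $\hat y$ uses only cheapest strategies, $\sum_ec_e(\hat x_e)(X_{t,e}-\hat x_{t,e})\ge0$ in every realization. Subtracting, we obtain
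$$\mathsf E\sum_e(c_e(X_e)-c_e(\hat x_e))(X_{t,e}-\hat x_{t,e})\le Lw\sum_e\hat x_{t,e}.\tag{4}$$

Take $\varphi$ as in (1), and let $\varphi_t$ and $\varphi_e$ be its values at the sites of $t$ and $e$. Apply Lemma 1 to each realization of $X$ and take expectations. Every term on the left of (3) is nonnegative, so the left side is at least that of (2).

Strategies have bounded size and each site has bounded demand. By (4), the first term on the right of (3) therefore has expectation at most $C_1Lw\sum_y\varphi(y)^2$.

For the second term, note that $k_{t,e}\le d_t$ and $k_e\le D$. Moreover $k_{t,e}=0$ unless $t$ and $e$ are within distance $K$. The second term is thus at most
$$6LDK^2\sum_{\operatorname{dist}(y,z)\le K}(\varphi(y)-\varphi(z))^2\le C_2L\,\mathcal D(\varphi).$$
The last step applies Cauchy–Schwarz along a shortest path from $y$ to $z$; each edge lies on boundedly many paths of length at most $K$. The constants $C_1,C_2$ depend only on $K$ and $\Delta$. Taking the infimum over $\varphi$ proves (2).

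Finally, the random variable in (2) is at least $(c_e(X_e)-c_e(\hat x_e))^2/L$. Under the slope condition it is also at least $\gamma(X_e-\hat x_e)^2$. ∎

**Remark 2.** The proof uses only deviations to fixed strategies, so Theorem 1 also holds for coarse correlated equilibria. Summing (4) over the types shows that the *average* over resources of the left side of (2) is at most $LDw$ on every graph. The errors constructed below therefore concern a small fraction of the resources.

## 4. Lower Bounds and the Recurrence Criterion

### 4.1. Paired Games and a Lever

A *paired game* is specified by a finite set $P$ of pairs and by vectors $a_t\in\{-1,0,1\}^P$, one for each type. A pair $p$ stands for two resources $p^+$ and $p^-$, both with cost $c(x)=x$. Every type has the same demand $d\in[1,2]$ and two strategies. The first strategy of $t$ contains $p^+$ when $a_{t,p}=1$ and $p^-$ when $a_{t,p}=-1$. The second is obtained by exchanging $+$ and $-$.

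Suppose that type $t$ puts $d/2+f_t$ on its first strategy and $d/2-f_t$ on its second. The loads of $p^\pm$ are then $x^0_p\pm\xi_p$, where
$$x_p^0=\frac d2\sum_t|a_{t,p}|,\qquad \xi=\sum_tf_ta_t.$$
The first strategy of $t$ costs $2a_t\cdot\xi$ more than the second. Hence $f=0$ is a Wardrop equilibrium, and $x^0$ gives the Wardrop loads.

A player of weight $w$ who switches strategy adds her weight to $\|a_t\|_1$ new resources. If all weights equal $w$, a pure profile is therefore a strict Nash equilibrium whenever
$$2|a_t\cdot\xi|<w\|a_t\|_1\qquad\text{for all }t.\tag{5}$$

Both lower bounds start from the same paired game. Its data are a finite set $U$ of sites containing $v$, a function $\psi:U\to[0,1]$ with $\psi(v)=1$, and a number $\kappa\in(0,\Delta+1]$. Let $J$ be the least nonnegative integer such that
$$\lambda:=\frac1{2\cdot4^J-1}\le\kappa,$$
and assume that $G$ has at least $1+\lceil J/2\rceil$ sites. Write $[p]$ for the unit vector of a pair $p$.

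*The collector.* Each site $y\in U$ is a type, and each edge within $U$ is a pair located at one of its endpoints. Orient these edges arbitrarily. Let $a_y$ equal $+1$ on the edges leaving $y$ and $-1$ on the edges entering $y$.

*The lever.* Add pairs $g_0,\dots,g_J$. For $0\le j<J$, add two more pairs $p_j,p'_j$ and three types $\tau_j,\rho_j,\rho'_j$, with
$$a_{\tau_j}=[g_j]-[p_j]-[p'_j],\qquad a_{\rho_j}=[p_j]-[g_{j+1}],\qquad a_{\rho'_j}=[p'_j]-[g_{j+1}].$$
Attach the lever to the collector by adding $[g_J]$ to $a_v$.

To place the lever, take a depth-first tour $v=y_0,y_1,\dots$ of a subtree of $G$ that contains $v$ and has $\lceil J/2\rceil$ edges. Put the objects with index $j$ at $y_j$. The tour visits each site at most $\Delta+1$ times, and $y_J$ is within distance one of $v$. So the game is local with a constant that depends only on $\Delta$, and $g_0$ is at $v$. Each pair involves at most three types, $g_0$ involves exactly one, and each type involves at most $\Delta+2$ pairs.

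**Lemma 2.** *Let $\mathcal L_U$ be the Laplacian of the subgraph induced by $U$. There are $B\in(0,1/4]$ and a vector $f$ with entries in $[0,1/2]$ such that:*

(a) *$f_y=\frac14+B(1-\psi(y))$ for $y\in U$;*

(b) *$a_y\cdot\xi=B\big(\kappa\mathbf 1_v(y)-\mathcal L_U\psi(y)\big)$ for $y\in U$, and $a_t\cdot\xi=0$ for the lever types;*

(c) *$\xi_{g_0}\ge\sqrt{\kappa/(32(\Delta+7))}$.*

*Proof.* Put $B=\lambda/(4\kappa)$ and $\eta=2^J\lambda/4$. Define $f$ on $U$ by (a), and on the lever by
$$f_{\tau_j}=(2^{j+1}-2^{-j})\eta,\qquad f_{\rho_j}=f_{\rho'_j}=(2^{j+1}-2^{-j-1})\eta.$$
For $j=J$, the first formula gives $1/4=f_v$, so we may write $\tau_J=v$. All lever entries lie in $[0,1/4]$. We have $\xi_{g_0}=f_{\tau_0}=\eta$, and
$$\xi_{p_j}=\xi_{p_j'}=f_{\rho_j}-f_{\tau_j}=2^{-j-1}\eta,\qquad \xi_{g_{j+1}}=f_{\tau_{j+1}}-2f_{\rho_j}=2^{-j-1}\eta.$$
Hence $a_t\cdot\xi=0$ for the lever types. For $y\in U$ we have $a_y\cdot\xi=\mathcal L_Uf(y)+\mathbf 1_v(y)\xi_{g_J}$, and $\xi_{g_J}=\lambda/4=B\kappa$. This proves (b).

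If $J=0$, then $\lambda=1\ge\kappa/(\Delta+1)$. If $J\ge1$, then minimality of $J$ gives $\lambda\ge\kappa/7$. Because $4^J\lambda\ge1/2$, we get $\eta^2\ge\lambda/32$, and (c) follows. ∎

### 4.2. Tightness on Every Graph

In the next two theorems, $K_0$, $c_0>0$, and $w_0\in(0,1/4]$ are suitable constants that depend only on $\Delta$.

**Theorem 2.** *Let $w\le w_0$, suppose that $G$ has at least $\log_2(1/w)$ sites, and let $v$ be a site. There is a $K_0$-local game on $G$, with all weights equal to $w$ and all costs equal to $c(x)=x$, that has a strict pure Nash equilibrium with*
$$x_e-\hat x_e\ge c_0\sqrt{\operatorname{cap}_w(v)}$$
*for some resource $e$ at $v$.*

*Proof.* Let $\kappa=\operatorname{cap}_w(v)$. By Appendix A, there is a square-summable $\psi$ with values in $[0,1]$ such that $\psi(v)=1$ and
$$\kappa\mathbf 1_v-\mathcal L\psi=w\psi.$$
Let $U$ consist of the finitely many sites where $\psi>w$, together with their neighbors. Because $\kappa\ge w$, we have $J\le\lceil\log_4(1/w)\rceil$, so $G$ has enough sites for the lever.

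Both endpoints of an edge leaving $U$ satisfy $\psi\le w$. Hence $|\mathcal L_U\psi-\mathcal L\psi|\le\Delta w$ on $U$, and Lemma 2 gives $|a_t\cdot\xi|\le(\Delta+1)w$ for all $t$.

Give each type $2\lceil1/(2w)\rceil$ players of weight $w$, and round each $f_t$ down to a multiple of $w$. The rounded vector describes a pure profile. Each $\xi_p$ changes by at most $3w$, so now
$$|a_t\cdot\xi|\le4(\Delta+2)w.$$

It remains to increase the tolerance of the players by a constant factor. For every type $t$, add $8(\Delta+2)$ new pairs at its site, with coefficient $+1$ in $a_t$. At the same site, add a type $t'$ whose vector is $-1$ on these pairs and zero elsewhere, and set $f_{t'}=f_t$. Then $\xi$ vanishes on the new pairs. The numbers $a_t\cdot\xi$ are unchanged and $a_{t'}\cdot\xi=0$, so (5) holds for every type.

The result is again a paired game, so its Wardrop loads are $x^0$. The Nash load of $g_0^+$ exceeds its Wardrop load by at least $\sqrt{\kappa/(32(\Delta+7))}-w$. Because $w\le\sqrt{w_0\kappa}$, the claim follows if $w_0$ is small enough. ∎

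### 4.3. Games in Which No Equilibrium Is Close

The game of Theorem 2 also has a Nash equilibrium with exactly the Wardrop loads. The next result shows that, in general, equilibrium selection cannot repair the approximation.

**Theorem 3.** *Let $G$ be infinite, $v$ a site, $w\le w_0$, and $R=\lceil10\Delta/w^2\rceil$. There is a $K_0$-local game on $G$, with costs of the form $x+b_e$, $b_e\ge0$, and with two different weights, both at most $w$, that has the following property. For some resource $e$ at $v$, every mixed Nash equilibrium satisfies*
$$\hat x_e-\mathsf EX_e\ge c_0\sqrt{\operatorname{cap}(v,R)}.$$

The idea is to add many players who split their weight in the Wardrop equilibrium but cannot do so in the atomic game. Their combined effect drives the lever.

*Proof.* Let $\kappa=\operatorname{cap}(v,R)\le\Delta$, and let $\psi$ attain this capacity. Let $U$ be the set of sites within distance $R$ of $v$. Take the paired game of Section 4.1 with $d=1$, and the vector $f$ of Lemma 2. At distance less than $R$ we have $\mathcal L_U\psi=\kappa\mathbf 1_v$. So $a_t\cdot\xi=0$ for every type except the collector types at distance exactly $R$. For those types, $f_y=A:=1/4+B\le1/2$.

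Replace each of these boundary types by two types of demand $1/2$, each restricted to one of its two strategies. This forces $f_y=0$ there. All types introduced so far will be called *light*. The even split still uses only cheapest strategies at the loads $x^0$.

*Step 1: a ramp.* For $0\le j<R$, let layer $j$ be the set of edges that join distance $j$ to distance $j+1$ from $v$. The sum of $\xi_p^2$ over the edges within $U$ is $B^2\kappa\le\Delta/16$. Hence at most $4\Delta/w^2$ edges have $|\xi_p|>w/8$. By the choice of $R$, we can select $N=\lceil4/w\rceil$ layers on which $|\xi_p|\le w/8$ throughout.

For $y\in U$, let $f'_y$ be $f_y$ minus $A/N$ times the number of selected layers $j<\operatorname{dist}(y,v)$. On the lever, let $f'=f$. Then $|f'_t|\le1/2$, $f'_v=f_v$, and $f'_y=0$ at distance $R$. So $f'$ is feasible.

Put $z=2A/N\le w/4$. Passing from $f$ to $f'$ affects only the pairs $p$ in the selected layers. In each of them, one resource, which we call $r(p)$, loses load $z/2$, and the other gains $z/2$. Adding an extra load $z$ to every $r(p)$ restores all cost differences within pairs. The resulting load $\hat x_{r(p)}$ satisfies
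$$\big|\hat x_{r(p)}-x_p^0-z/2\big|\le w/8,\qquad x^0_p=1.\tag{6}$$

*Step 2: the Wardrop equilibrium.* For each pair $p$ in a selected layer, add at its site one *heavy* player of weight $w$, with two strategies. The strategy *in* consists of $r(p)$ and a private resource of cost $x$. The strategy *out* consists of two private resources, of costs $x$ and $x+b_p$, where
$$b_p=\hat x_{r(p)}+3z-2w>0.$$
In the nonatomic game, let the light types use $f'$, and let each heavy type put $z$ on *in* and $w-z$ on *out*. Both strategies of a heavy type then cost $\hat x_{r(p)}+z$. By Step 1, every light type with two strategies is also indifferent. So this flow is a Wardrop equilibrium, and the Wardrop load of $e=g_0^+$ is $x^0_{g_0}+\xi_{g_0}$.

*Step 3: the Nash equilibria.* Divide the light types into players of weight $w'=1/n<w$, with $n$ even, and fix any mixed equilibrium. For a resource $r=p^\pm$, write $x^0_r=x^0_p$. Let $I_r$ be the indicator that a heavy player uses $r$.

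The heavy player attached to $r=r(p)$ pays $X_r+w$ when she is *in*. When she is *out*, (6) shows that she pays
$$2w+b_p=\hat x_r+3z\le x_r^0+\frac w8+\frac72z\le x_r^0+w.$$
Deviating to *out* is not profitable, so $\mathsf E[I_r(X_r-x^0_r)]\le0$.

The derivation of (4) applies to each light type, with $w'$ in place of $w$ and the even split in place of $\hat y$. Summing over the light types gives
$$\mathsf E\sum_r(X_r-x_r^0)(X_r-wI_r-x^0_r)\le w'\sum_rx^0_r,$$
where $r$ ranges over the resources of the paired game. Together with the inequality for the heavy players, this yields
$$\mathsf E\sum_r(X_r-x^0_r)^2\le w'\sum_rx_r^0.$$
Choose $w'$ so small that the right side is at most $\xi_{g_0}^2/4$. Then $\hat x_e-\mathsf EX_e\ge\xi_{g_0}/2$, and Lemma 2(c) completes the proof. ∎

### 4.4. The Criterion and the Rates of Convergence

Fix $K\ge K_0$ and $0<\gamma\le1\le L$. Let $\operatorname{Err}_G(v,w)$ be the supremum of $\|X_e-\hat x_e\|_{L^2}$ over all $K$-local games that satisfy (A) and have weights at most $w$, all their mixed equilibria, and all resources $e$ at $v$ with slope at least $\gamma$.

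**Corollary 1.** *If $w\le w_0$ and $G$ has at least $\log_2(1/w)$ sites, then*
$$\operatorname{Err}_G(v,w)\asymp\sqrt{\operatorname{cap}_w(v)},$$
*with constants that depend only on $K,\Delta,L,\gamma$. For infinite $G$, this error tends to zero with $w$ if and only if $G$ is recurrent. If $G$ is transient, there is $c>0$ such that, for every $w\le w_0$, some game in this class has error at least $c$ at $v$ in all its Nash equilibria.*

*Proof.* Theorems 1 and 2 give the first claim, and Appendix A then gives the second. On a transient graph, $\operatorname{cap}(v,R)\ge\lim_{w\to0}\operatorname{cap}_w(v)>0$ for all $R$, so Theorem 3 gives the third. ∎

The capacities computed in Appendix A yield the following rates.

**Corollary 2.** *For $w\le w_0$, the order of $\operatorname{Err}_G(v,w)$ is as follows.*

| Dimension | Infinite lattice | Discrete torus with $m\ge\log_2(1/w)$ sites |
|---|---|---|
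| 1 | $w^{1/4}$ | $\min\{w^{1/4},\sqrt{mw}\}$ |
| 2 | $(\log(1/w))^{-1/2}$ | $\min\{(\log(1/w))^{-1/2},\sqrt{mw}\}$ |
| 3 or more | $1$ | $\min\{1,\sqrt{mw}\}$ |

*The upper bound $O((\log(1/w))^{-1/2})$ holds uniformly in $v$ on every graph whose balls of radius $r$ have $O((1+r)^2)$ sites.*

On the three-dimensional torus, the factor $\sqrt m$ is attained whenever $\log_2(1/w)\le m\le1/w$. So the dependence on the total demand in [4] cannot be removed, even when every load is bounded.

In the plane, accuracy $\varepsilon$ is guaranteed at every size once $1/w\ge\exp(C/\varepsilon^2)$, and this is optimal up to the value of $C$. Because $\operatorname{cap}(v,R)\asymp1/\log R$ on $\mathbb Z^2$, Theorem 3 shows that it remains optimal if only one equilibrium is required to be accurate.

## 5. Bernoulli Congestion Games

Let $\mathrm{TV}_e$ denote the total variation distance between the law of the equilibrium load $X_e$ and $\operatorname{Poisson}(\hat x_e)$. Here $\hat x$ is a Wardrop equilibrium for the costs $\breve c_e$.

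**Theorem 4.**

(a) *Consider a $K$-local Bernoulli game on $G$ with participation probabilities at most $u$. Suppose that, for some $L\ge1$, all costs satisfy $0\le c_e(k+1)-c_e(k)\le L^k$ for $k\ge1$. Let $e$ be a resource at $v$ with $c_e(2)-c_e(1)\ge\gamma>0$. In every equilibrium,*
$$\mathrm{TV}_e\le C\sqrt{\operatorname{cap}_u(v)},\qquad C=C(K,\Delta,L,\gamma).$$

(b) *After $c_0$ and $w_0$ are decreased, Theorems 2 and 3 hold for Bernoulli games, with probabilities in place of weights and $\mathrm{TV}_e$ in place of the difference of loads.*

*Proof.* (a) Let $x_{t,r}$ and $x_r$ be the expected equilibrium loads. By Lemma 3 in Appendix B, the expected cost of any resource $r$ to a player who uses it is $\breve c_r(x_r)+O(u)$. The argument for (4) therefore gives
$$\sum_r(\breve c_r(x_r)-\breve c_r(\hat x_r))(x_{t,r}-\hat x_{t,r})\le C'u\,d_t.$$
The same lemma shows that the costs $\breve c_r$ are uniformly Lipschitz on $[0,D]$, and that $\breve c_e'\ge\gamma\exp(-D)$ there. Applying Lemma 1 to the expected loads, as in the proof of Theorem 1, we get $|x_e-\hat x_e|\le C''\sqrt{\operatorname{cap}_u(v)}$.

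By Le Cam's inequality [9], the law of $X_e$ is within $Du$ of $\operatorname{Poisson}(x_e)$. Hence $\mathrm{TV}_e\le Du+|x_e-\hat x_e|$. The claim follows because $u\le\sqrt{\operatorname{cap}_u(v)}$.

(b) In both constructions, the costs have the form $x+b_e$, and all strategies of a given player have the same size. Set $u_i=w_i$, and let $\sigma_{j,e}$ be the probability that player $j$ selects $e$. The expected cost of $e$ to player $i$ is $b_e+\sum_{j\ne i}w_j\sigma_{j,e}$, plus $w_i$ in the weighted game and plus $1$ in the Bernoulli game. The two games thus have the same equilibria and the same expected loads. They also have the same Wardrop equilibria, because $\breve c_e=c_e+1$.

Let $u'$ be the largest probability among the players who can use $e=g_0^+$. Comparing the probabilities of a zero load, and using Le Cam's inequality again, we get
$$\mathrm{TV}_e\ge\exp(-D)\,|x_e-\hat x_e|-Du'.$$
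In Theorem 2, $u'=w\le\sqrt{w_0\operatorname{cap}_w(v)}$. In Theorem 3, $u'=w'$ can be taken arbitrarily small. In both cases the last term can be absorbed. ∎

## 6. Routing Games on Lattices

We now return to the example of the introduction, which needs no auxiliary resources. Direct every edge of $\mathbb Z^\ell$ in the positive direction of its axis.

**Theorem 5.** *There is $c>0$ such that the following holds for $\ell\in\{2,3\}$ and all large even $n$. Some box of $\mathbb Z^\ell$ with $O(n^{\ell/2})$ links carries a routing game in which:*

- *every link has cost $x$ and Wardrop load $1$;*
- *every player has weight $1/n$, makes a trip of one or two links, and may use any directed path;*
- *some pure Nash equilibrium has a link with $|x_e-1|\ge c/\log n$ if $\ell=2$, and $|x_e-1|\ge c$ if $\ell=3$.*

*Proof.* *Step 1: a surface.* For $\ell=2$, let $H$ be the set of all unit squares. For $\ell=3$, let $H$ be the set of unit squares on the boundary of the following solid: the union of the cubes $i+[0,1]^3$ such that $i\in\mathbb Z^3$ has at least two even coordinates. Of the four cubes around a link, either one or three belong to the solid. So in both dimensions each link lies on exactly two squares of $H$. We regard $H$ as a 4-regular graph in which squares are adjacent if they share a link.

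For $\ell=2$, this graph is $\mathbb Z^2$. For $\ell=3$, the solid consists of junctions (no odd coordinate) and rods (one odd coordinate), and $H$ consists of the lateral faces of the rods. The four lateral faces of a rod form a cycle, and perpendicular rods at a junction have adjacent faces. Hence $H$ is connected. The translations in $2\mathbb Z^3$ act on $H$ with finitely many orbits, so $H$ is roughly isometric to $\mathbb Z^3$ and is transient.

Orient the squares counterclockwise, as seen from outside the solid when $\ell=3$. The lowest and highest corners of a square $t$ are joined by exactly two directed paths. The oriented boundary $a_t$ equals $+1$ on the links of one path and $-1$ on those of the other. We have $a_t\cdot a_t=4$, and $a_t\cdot a_{t'}=-1$ for adjacent squares. Thus, with $\mathcal L$ the Laplacian of $H$,
$$a_t\cdot\sum_{t'}f_{t'}a_{t'}=\mathcal Lf(t).$$

*Step 2: a fractional profile.* Put $w=1/n$, and let $T$ be the set of squares of $H$ contained in $[0,R]^\ell$. Let $h\ge0$ vanish outside $T$ and satisfy $\mathcal Lh=1$ on $T$. Let $o\in T$ maximize $h$.

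Let $\mu$ be the smallest eigenvalue of $\mathcal L$ restricted to functions that vanish outside $T$. Pairing $\mathcal Lh=1$ with a nonnegative eigenvector gives $h(o)\ge1/\mu$. To bound $\mu$, use as a test function on $T$ the distance from the center of a square to the boundary of the box. Its energy is $O(R^\ell)$ and its squared norm is of order $R^{\ell+2}$, so $\mu=O(R^{-2})$. We can therefore choose an integer $R\asymp\sqrt n$ with $h(o)\ge1/w$.

Let $\kappa$ be the minimum energy of a function that equals $1$ at $o$ and vanishes outside $T$, and let $\psi$ attain it. By Appendix A, $\kappa\ge c_1/\log n$ if $\ell=2$. If $\ell=3$, transience and periodicity give $\kappa\ge c_1$. Here $c_1>0$ is absolute. The function $g=\frac12\big(h/h(o)-\psi\big)$ vanishes at $o$ and outside $T$, and satisfies
$$|g|\le\tfrac12,\qquad|\mathcal Lg|\le\tfrac w2\ \text{ on }T\setminus\{o\},\qquad\mathcal Lg(o)\le\tfrac12(w-\kappa).\tag{7}$$

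*Step 3: the game.* For each $t\in T\setminus\{o\}$, let $n$ players travel from the lowest to the highest corner of $t$. On each link of the box, add one-link trips of total weight $0$, $1/2$, or $1$, so that its load is $1$ when all squares split evenly. The even split is then a Wardrop equilibrium.

Pure profiles are described by numbers $f_t\in w\mathbb Z\cap[-\frac12,\frac12]$ for $t\in T\setminus\{o\}$, extended by zero to $H$. The load vector is $\mathbf 1+\sum_tf_ta_t$. Such a profile is a Nash equilibrium exactly when, for all $t\in T\setminus\{o\}$,
$$f_t>-\tfrac12\ \Rightarrow\ \mathcal Lf(t)\le2w,\qquad f_t<\tfrac12\ \Rightarrow\ \mathcal Lf(t)\ge-2w.\tag{8}$$

Choose a pure profile that minimizes $\|\sum_t(f_t-g_t)a_t\|_2^2$. If $f_t>-1/2$, lowering $f_t$ by $w$ cannot decrease this quantity, so $\mathcal L(f-g)(t)\le2w$. By (7), $\mathcal Lf(t)\le5w/2$. But $\mathcal Lf(t)$ is a multiple of $w$, so it is at most $2w$. The second implication in (8) follows in the same way, and $f$ is an equilibrium.

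Rounding $g$ to the nearest multiples of $w$ changes each load by at most $w$. By minimality,
$$\Big\|\sum_t(f_t-g_t)a_t\Big\|_2=O(wR^{\ell/2})=O(n^{\ell/4-1}).$$
Together with (7), this gives $|\mathcal Lf(o)|\ge\kappa/2-O(n^{-1/4})\ge\kappa/4$ for large $n$. Finally, $\mathcal Lf(o)$ is a signed sum of the errors $x_e-1$ on the four links of $o$. One of them is therefore at least $\kappa/16$ in absolute value. ∎

## 7. Conclusions and Perspectives

For local congestion games, small players alone do not guarantee that Wardrop's prediction for a given resource is accurate. The worst-case error is governed by the capacity of the underlying graph, and it vanishes uniformly exactly in the recurrent case. Networks of bounded density in the plane are recurrent, but only barely, and their worst-case rate is logarithmic.

Several questions remain open. Our constants depend on the range of the strategies. Lemma 1 needs no locality, so it may help to determine which distributions of trip lengths preserve convergence in the plane. Theorem 3 uses two weights, and we do not know whether identical players always admit some equilibrium close to the Wardrop equilibrium on a transient graph. Finally, the games of Theorems 2 and 3 are general congestion games. For routing on the square grid itself, our results leave a gap between $1/\log n$ and $1/\sqrt{\log n}$.

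## Appendix A. Capacities and Random Walks

The facts below are standard; see [10, Chapter 2] for background on electrical networks.

**Killed walks.** The Laplacian is a bounded nonnegative operator on square-summable functions. Let $p_s$ be the transition function of the walk that crosses each edge at rate one, and put
$$q=(\mathcal L+w)^{-1}\mathbf 1_v=\int_0^\infty\exp(-ws)\,p_s(v,\cdot)\,ds.$$
We have $\varphi(v)=\langle\varphi,(\mathcal L+w)q\rangle$. Cauchy–Schwarz for the form in (1), and the density of finitely supported functions, give $\operatorname{cap}_w(v)=1/q(v)$. The function $\psi=q/q(v)$ takes values in $[0,1]$ by the maximum principle, and $(\mathcal L+w)\psi=\operatorname{cap}_w(v)\mathbf 1_v$. As $w\to0$, $q(v)$ increases to the total expected time at $v$. This is infinite exactly when $G$ is recurrent.

**Finite sets.** Let $T$ be a finite set of sites containing $v$ in an infinite graph. Let $\kappa$ be the minimum of $\mathcal D$ over functions that equal $1$ at $v$ and vanish outside $T$. The minimizer $\psi$ takes values in $[0,1]$ and satisfies $\mathcal L\psi=\kappa\mathbf 1_v$ on $T$. The value $\kappa$ decreases as $T$ grows and is at least $\lim_{w\to0}\operatorname{cap}_w(v)$. On $\mathbb Z^2$, $\operatorname{cap}(v,R)\asymp1/\log R$ for $R\ge2$. Among connected graphs of bounded degree, transience is invariant under rough isometries.

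**Lattices.** On $\mathbb Z^\ell$, the Fourier transform gives
$$q(v)=(2\pi)^{-\ell}\int_{[-\pi,\pi]^\ell}\frac{d\theta}{w+2\sum_j(1-\cos\theta_j)}.$$
For $w\le1/4$, this is of order $w^{-1/2}$, $\log(1/w)$, and $1$ for $\ell=1$, $\ell=2$, and $\ell\ge3$, respectively.

On a torus with equal sides and $m$ sites, the integral becomes an average over $m$ frequencies. The zero frequency contributes $1/(mw)$, and the others contribute at most a constant times the integral. The torus value is also at least the lattice value, because the lattice walk projects onto the torus walk. Hence the torus capacity has the order of the minimum of $mw$ and the lattice capacity.

**Quadratic growth.** Suppose that balls of radius $r$ have $O((1+r)^2)$ sites. Put $R=w^{-1/4}$ and
$$\varphi(y)=\max\Big\{0,\ 1-\frac{\log(1+\operatorname{dist}(y,v))}{\log R}\Big\}.$$
Each of the $O(\log R)$ relevant dyadic annuli contributes $O((\log R)^{-2})$ to $\mathcal D(\varphi)$. Also $w\sum_y\varphi(y)^2=O(\sqrt w)$. Thus $\operatorname{cap}_w(v)=O(1/\log(1/w))$.

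## Appendix B. A Poisson Estimate

The following is a local version of the estimate used in [4, Section 4].

**Lemma 3.** *Suppose that $L\ge1$ and $0\le c(k+1)-c(k)\le L^k$ for $k\ge1$. Put $L'=L\exp((L-1)D)$. On $[0,D]$,*
$$(c(2)-c(1))\exp(-D)\le\breve c'\le L'.$$
*Consider independent Bernoulli variables with parameters at most $u$ and total mean $x\le D$. If $Z$ is the sum of all but one of them, then*
$$|\mathsf E\,c(1+Z)-\breve c(x)|\le L'(1+D\exp L)\,u.$$

*Proof.* If $W$ is a sum of independent Bernoulli and Poisson variables with total mean at most $D$, then $\mathsf EL^W\le\exp((L-1)D)$. The bounds on the derivative follow from $\breve c'(x)=\mathsf E[c(2+N)-c(1+N)]$, where $N\sim\operatorname{Poisson}(x)$.

For such a $W$, the function $F(k)=\mathsf E\,c(1+W+k)$ satisfies $0\le F(k+1)-F(k)\le L'L^k$. Let $Y\sim\operatorname{Bernoulli}(p)$ and $N\sim\operatorname{Poisson}(p)$. Then $|\mathsf P(Y>0)-\mathsf P(N>0)|\le p^2/2$ and $\mathsf P(N>k)\le p^{k+1}/(k+1)!$. Summation by parts gives $|\mathsf EF(Y)-\mathsf EF(N)|\le L'p^2\exp L$.

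Replace the summands of $Z$ by Poisson variables one at a time. The total error is at most $L'Du\exp L$. The resulting Poisson variable has mean within $u$ of $x$, which adds an error of at most $L'u$. ∎
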